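\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\df}{\mathrm{d}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\sR}{\ensuremath{\mathsf{R}}}
\newcommand{\sB}{\ensuremath{\mathsf{B}}}
\newcommand{\sS}{\ensuremath{\mathsf{S}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\bf On the spectra of Gibbs samplers for simple\\ Bayesian random effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence complexity analysis asks how the convergence of a Markov chain Monte Carlo algorithm changes as the data set grows. \citet{DH} considered two Gibbs samplers for a random effects model with $n$ groups and $r$ replicates. They proved that the convergence rates tend to 0 when, among other conditions, $r/n^{3/2}\to\infty$. We replace their hypotheses by necessary and sufficient conditions, and we find the rates up to a factor $1+o(1)$. For their shrinkage sampler, even the sum of all the nontrivial eigenvalues tends to 0 once $r$ passes a sharp threshold of order $\sqrt{\log n}$. For fixed $r$, we determine the entire spectrum of both samplers, and of the sampler of \citet{Ros}, with an error that vanishes uniformly over all eigenvalues. Besides the eigenvalues predicted by a normal approximation, these spectra contain dense bands that depend on the prior. In particular, the spectral gap of Rosenthal's sampler has an explicit limit, which is positive exactly when the limiting sample variance exceeds the error variance.
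\end{abstract}

\section{Introduction}

The usefulness of a Markov chain Monte Carlo algorithm depends on how quickly the chain forgets its starting point. For large data sets, one would like to know how this speed scales with the size of the problem. Most answers take the form of an upper bound on a convergence rate or a mixing time. In this paper we obtain exact asymptotic answers, for all of the eigenvalues, in a family of models that has served as a test case for the subject.

Consider the model
\[
y_{ij}=\theta_i+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,r,
\]
where the $\theta_i$ are iid $\N(\mu,A)$ and, independently, the $e_{ij}$ are iid $\N(0,V)$ with $V$ known. The prior density of $A$ is proportional to $A^{-a-1}e^{-b/A}$. The prior on $\mu$ is independent of it, and is either flat or $\N(w,z^{-1})$. The constants $a,b,V>0$ and $w$ are fixed, while $r$, $z$ and the data may change with $n\ge3$. Write $\beta_i=\theta_i-\mu$ and $S_n^2=n^{-1}\sum_i(\bar y_i-\bar y)^2$, where $\bar y_i$ is the $i$th group mean and $\bar y$ is the grand mean. \citet{DH} studied three two-block Gibbs samplers:
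\begin{itemize}
\item[\sR:] flat prior, with blocks $\bth$ and $(\mu,A)$. For $r=1$ this is the sampler of \citet{Ros}.
\item[\sB:] flat prior, with blocks $(\mu,\bbe)$ and $A$.
\item[\sS:] normal (shrinkage) prior, with blocks $\bbe$ and $(\mu,A)$.
\end{itemize}
Their main results (Propositions 6 and 8) concern the geometric convergence rate $\rho_*$. For \sB, they showed that $\rho_*\to0$ if $r/n^{3/2}\to\infty$ and $S_n^2$ is bounded. For \sS, they reached the same conclusion assuming in addition that $z/(nr)\to\infty$ and that $\bar y$ is bounded. Their method is due to \citet{QH}, who treated a model with unknown $V$. \citet{JH} extended it to mixed models whose average group size grows faster than $n^{2+\eta}$ for some $\eta>0$. For bounded $r$, \citet{YR} and \citet{AZ} proved that mixing times from suitable starts remain bounded, but these results do not control $\rho_*$. Davis and Hobert gave numerical evidence that the spectral gap of \sR\ stays away from 0, and left the question open.

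Our first contribution is a sharp form of the two propositions of Davis and Hobert. With no assumption on the data, we prove that $\rho_*\to0$ if and only if
\begin{align*}
&r\,(n^{-1}+S_n^2)\to\infty &&\text{for \sB},\\
&r\,\{n^{-1}+S_n^2+(\bar y-w)^2\}\to\infty\ \text{ and }\ z/(nr)\to\infty&&\text{for \sS}.
\end{align*}
So for typical data $r$ may diverge arbitrarily slowly. We also find the exact first-order behavior of $\rho_*$ (Theorem~\ref{thm:zero}). For \sS, we determine when the much stronger conclusion holds that the nontrivial eigenvalues have sum tending to 0 (Theorem~\ref{thm:trace}).

Our second contribution is a description of the whole spectrum of each sampler when $r$ is fixed (Theorems~\ref{thm:ros} and~\ref{thm:fixed}). One part of it comes from the normal approximation to the posterior. The rest comes from regions of negligible posterior mass, where the drift of the chain is no larger than its noise. For \sR, this second part puts a number of eigenvalues proportional to $n$ above a fixed positive level, and it can determine the spectral gap. The open question is answered as a special case.

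Section~\ref{sec:back} collects background material. Section~\ref{sec:ros} treats \sR, and Section~\ref{sec:rep} treats \sB\ and \sS. Section~\ref{sec:disc} discusses the scope of the results, and the proofs are in the Appendix.

\section{Markov Chain Background}\label{sec:back}

Each sampler alternates between a block $\Theta$ that contains the random effects and a block $X$ that contains $A$. Let $K$ be the kernel of the $\Theta$-marginal chain, and let $\Pi$ be its stationary law. As in \citet{DH}, $\rho_*$ is the infimum of those $\rho$ for which $d_{\rm TV}(K^m(s,\cdot),\Pi)\le C(s)\rho^m$ for all $m$ and all states $s$, with $C(s)<\infty$.

For a bounded positive operator $H$, let
\[
\lambda_j(H)=\sup_{\dim\mathcal V=j+1}\ \inf_{f\in\mathcal V,\,\norm f=1}\langle Hf,f\rangle,\qquad j\ge0 .
\]
If $H$ is compact, these are its eigenvalues in decreasing order. In all cases, $|\lambda_j(H)-\lambda_j(H')|\le\norm{H-H'}$. With $Pf=\E[f(\Theta)\mid X]$, the two marginal chains have operators $K=P^*P$ and $PP^*$. They therefore share the values $\lambda_j=\lambda_j(K)$. We have $\lambda_0=1$ and
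\begin{equation}\label{eq:var}
\lambda_1=\sup_f\frac{\Var \E[f(\Theta)\mid X]}{\Var f(\Theta)},\qquad
\sum_{j\ge0}\lambda_j=\iint\pi(X\mid\Theta)\,\pi(\Theta\mid X)\,\df X\,\df\Theta ,
\end{equation}
where $\pi$ denotes posterior densities and the roles of $X$ and $\Theta$ may be exchanged \citep{LWK,QHK}.

\begin{lemma}\label{lem:rate}
For each of the three samplers, $\rho_*=\lambda_1$.
\end{lemma}

Let $\mathcal E_n$ be a multiset of nonnegative numbers, and let $e_{n,j}$ be its $(j+1)$th largest member. We write
\[
K\simeq\mathcal E_n\qquad\text{if}\qquad \sup_{j\ge0}|\lambda_j-e_{n,j}|\to0\quad\text{as }n\to\infty .
\]
Unions of multisets retain multiplicities.

Our main tool compares spectra without comparing stationary distributions. For a Markov transition density $k$ on a Euclidean space, let $H[k]$ be the operator on $L^2(\df s)$ with kernel $\sqrt{k(s,s')k(s',s)}$. If $k$ is reversible with respect to a positive probability density, then $H[k]$ is unitarily equivalent to its Markov operator. A smooth change of coordinates also acts on $H[k]$ by a unitary equivalence.

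\begin{lemma}\label{lem:pert}
(a) For transition densities $k,k^\circ$ and a measurable set $\mathcal W$,
\[
\norm{1_{\mathcal W}(H[k]-H[k^\circ])1_{\mathcal W}}\le2\sup_{s\in\mathcal W}\norm{k(s,\cdot)-k^\circ(s,\cdot)}_{L^1}^{1/2}.
\]
(b) Let $\mathcal T$ be a set of pairs such that, from every $s$, the transition $(s,s')$ lies in $\mathcal T$ with probability at least $1-\eta$. Let $\mathcal W_1,\dots,\mathcal W_I$ be disjoint sets. Suppose that $s$ and $s'$ lie in a common $\mathcal W_i$ whenever both $(s,s')$ and $(s',s)$ are in $\mathcal T$. Then
\[
\Big\lVert H[k]-\sum_i1_{\mathcal W_i}H[k]1_{\mathcal W_i}\Big\rVert\le2\sqrt\eta .
\]
\end{lemma}

The factorization behind this lemma is that of the discriminant matrix in \citet{Sz}. The strategy of localizing an operator and replacing each piece by a solvable model comes from semiclassical analysis \citep{Si}. \citet{LM} and \citet{BHM} have applied semiclassical methods to random walks with small steps.

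\section{Rosenthal's Gibbs Sampler}\label{sec:ros}

\subsection{Earlier results}

In this section $r=1$. Any other fixed $r$ is covered by replacing $V$ with $V/r$. \citet{Ros} established geometric ergodicity for each $n$. The mixing time bound of \citet{YR} assumes that $S_n^2$ is bounded and stays above $V$ by a fixed margin. Its proof sets aside the states with small $A$, where their drift condition degenerates. \citet{AZ} approximate Gibbs samplers for hierarchical models by Gaussian samplers, and they point out that this approximation does not imply convergence of spectral gaps.

\citet{DH} proved that $K$ is trace-class. They then used the method of \citet{QHK} to estimate the upper bounds
\[
u_l=(s_l-1)^{1/l}\ge\lambda_1,\qquad\text{where}\quad s_l=\sum_{j\ge0}\lambda_j^l .
\]

\subsection{The spectrum for large $n$}

The following result is proved in Appendix~\ref{app:spec}.

\begin{theorem}\label{thm:ros}
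Consider \sR\ with $r=1$, and suppose that $S_n^2\to S^2<\infty$. If $S^2>V$, put $q=V/S^2$ and $\gamma=b(S^2-V)/V^2$. Then
\[
K\simeq\big\{q^i(2q-q^2)^j:i,j\ge0\big\}\ \cup\ \Big\{\exp\Big(-\gamma-\sqrt{\tfrac{8bj}{Vn}}\Big):j\ge0\Big\}.
\]
In particular, $\rho_*\to\max\{2q-q^2,e^{-\gamma}\}<1$. If $S^2\le V$, then $\rho_*\to1$.
\end{theorem}

For data generated from the model, $S^2=A+V>V$ almost surely. The gap then stays away from 0, as the simulations of Davis and Hobert suggested. The first multiset is the spectrum of the limiting Gaussian sampler, and the second comes from states with $A$ of order $n^{-1/2}$. For example, when $S^2=2V$ the Gaussian sampler has gap $1/4$, but the true gap tends to $\min\{1/4,1-e^{-b/V}\}$.

The second multiset always dominates the power sums, as we show in Appendix~\ref{app:trace}.

\begin{proposition}\label{prop:sl}
In the setting of Theorem~\ref{thm:ros} with $S^2>V$, for each fixed integer $l\ge1$,
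\[
s_l\sim\frac{nV}{4bl^2}\,e^{-l\gamma}.
\]
\end{proposition}

Thus $u_l\to\infty$ for every fixed $l$. These bounds can remain informative only if $l$ grows with $n$.

\section{Gibbs Samplers for Models with Replicates}\label{sec:rep}

We use the following standardized quantities, all of which may depend on $n$:
\[
v=\frac Vr,\qquad c=\frac bv,\qquad\epsilon=\frac{2c}n,\qquad\sigma=\frac{S_n^2}v,\qquad\delta=\frac{\bar y-w}{\sqrt v},\qquad\kappa=\frac n{n+zv}.
\]
For \sR\ and \sB\ we set $\delta=\kappa=0$ by convention. Let
\[
M=\epsilon+\sigma+\delta^2,\qquad g=\frac{1+2\sigma+2\delta^2}{M^2}.
\]

\subsection{When does the rate tend to zero?}

A proof of the next result appears in Appendix~\ref{app:zero}.

\begin{theorem}\label{thm:zero}
Consider \sB\ or \sS, with arbitrary data and arbitrary sequences $r(n)$ and $z(n)$.

(a) $\rho_*\to0$ if and only if $M\to\infty$ and $\kappa\to0$.

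(b) Suppose that these conditions hold, that $r\to\infty$, and that $M=o(nr)$. Then
\[
\rho_*\sim g+\frac1n\quad\text{for \sB},\qquad
\rho_*\sim\frac12\Big\{g+\kappa+\sqrt{(g-\kappa)^2+8\kappa\delta^2/M^2}\Big\}\quad\text{for \sS}.
\]
\end{theorem}

If $S_n^2$ and (for \sS) $\bar y$ are bounded, the extra conditions in (b) follow from $M\to\infty$. Since $M\ge2br/(nV)$, both parts apply whenever the hypotheses of Davis and Hobert hold. Their condition $z/(nr)\to\infty$ is equivalent to $\kappa\to0$, and so it is necessary. Their condition on $r$ is not. If $S_n^2\to S^2\in(0,\infty)$ and $r\to\infty$, then \sB\ has
\[
\rho_*\sim\frac{2V}{rS^2}+\frac1n ,
\]
whereas their upper bound is of order $n^{3/2}/r+(n/r)^{1/2}+n^{-1/2}$.

\subsection{The sum of the eigenvalues}

The quantity $\sum_{j\ge1}\lambda_j$ is the distance in trace norm between $K$ and the operator of exact iid sampling, while $\rho_*$ is the distance in operator norm. The sum is infinite for \sB\ (see Appendix~\ref{app:trace}). For \sS\ we have the following result, which is proved there too.

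\begin{theorem}\label{thm:trace}
Consider \sS, and suppose that $M\to\infty$ and $\kappa\to0$. Put $\gamma_n=c\,\{\epsilon+\sigma+(1-\kappa)^2\delta^2-1\}$. Then
\[
\sum_{j\ge1}\lambda_j=(1+o(1))\sqrt{\frac n{8\gamma_n}}\;e^{-\gamma_n}+o(1).
\]
\end{theorem}

Since $\gamma_n\sim cM\ge2c^2/n$, the sum tends to 0 under the hypotheses of Davis and Hobert. Far fewer replicates usually suffice. Suppose that $r\to\infty$, $\kappa\to0$ and $S_n^2+(\bar y-w)^2\to\Delta\in(0,\infty)$. Then $\gamma_n\sim b\Delta r^2/V^2$, and hence
\[
\sum_{j\ge1}\lambda_j\to
\begin{cases}
0&\text{if }\liminf r/\sqrt{\log n}>V/\sqrt{2b\Delta},\\
\infty&\text{if }\limsup r/\sqrt{\log n}<V/\sqrt{2b\Delta}.
\end{cases}
\]

\subsection{A fixed number of replicates}

Now let $r$ be fixed. Assume that $\sigma$, $\delta$ and $\kappa$ have finite limits and, for \sS, that $zv\to\vartheta\in(0,\infty]$. For the other samplers put $\vartheta=\infty$. For $p\in[0,1)$ and $q=1-p$, define
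\[
d_p=\frac{(1-\kappa)\delta}{1-\kappa p},\qquad F(p)=\sigma+d_p^2-\frac1q,\qquad
G(p)=\begin{pmatrix}1-p^2&\sqrt{2\kappa}\,pq\,d_p\\ \sqrt{2\kappa}\,pq\,d_p&\kappa p\end{pmatrix}.
\]
Let $F_\infty$ and $G_\infty$ be the limits of $F$ and $G$, and let $\gamma=cF_\infty(0)$. The zeros of $F_\infty$ correspond to fixed points of the noise-free iteration, and $G_\infty$ is its Jacobian there. This is the familiar link between Gibbs sampling and the EM algorithm \citep{SR}.

Put $\mathcal G(t)=\{t^j:j\ge0\}$ for $0\le t<1$, with $0^0=1$, and $\mathcal G(t)=\{t^{-j}:j\ge1\}$ for $t>1$. At a simple zero $p$ of $F_\infty$, the eigenvalues $g_1,g_2$ of $G_\infty(p)$ are nonnegative and different from 1 (see Appendix~\ref{app:spec}). Let $\mathcal G_p$ be the multiset of all products of a member of $\mathcal G(g_1)$ and a member of $\mathcal G(g_2)$. Finally, for $\gamma>0$, let $E_\gamma:[0,\infty)\to[\gamma,\infty)$ be the inverse of
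\[
E\mapsto\frac1{2\pi}\,\mathrm{area}\big\{(t,\xi)\in\mathbb R^2:\gamma\cosh^2t+\xi^2/2\le E\big\}.
\]

\begin{theorem}\label{thm:fixed}
Consider \sB\ or \sS\ under these assumptions. If $\gamma\le0$, then $\rho_*\to1$. If $\gamma>0$ and the zeros of $F_\infty$ in $(0,1)$ are simple, then
\[
K\simeq\bigcup_{p:\,F_\infty(p)=0}\mathcal G_p\ \cup\ \big\{e^{-E_\gamma(2j/\sqrt n)}:j\ge0\big\}\ \cup\ \big\{e^{-\vartheta(1+j/n)}:j\ge0\big\},
\]
where the last multiset is absent if $\vartheta=\infty$. There are either one or three zeros. If there are three, then $\rho_*\to1$. If $p$ is the only zero, then
\[
\rho_*\to\max\big\{\lambda_{\max}(G_\infty(p)),\,e^{-\gamma},\,e^{-\vartheta}\big\}<1 .
\]
\end{theorem}

For $\gamma>0$, the zero is automatically unique and simple if $(1-\kappa)\delta\to0$. The same is true if $\lim\kappa\le1/2$, because $F'=2\kappa d_p^2/(1-\kappa p)-q^{-2}$ and $d_p^2\le1/q$ at a zero.

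For example, let the prior be fixed, let $\bar y$ converge, and let $S_n^2\to S^2>V/r$. With $p=1-V/(rS^2)$, we obtain
\[
\rho_*\to\max\{1-p^2,\,e^{-\gamma}\}\ \text{ for \sB},\qquad
\rho_*\to\max\{p,\,1-p^2,\,e^{-\gamma},\,e^{-zV/r}\}\ \text{ for \sS}.
\]
So \sS\ has a dimension-free gap with neither growing $r$ nor growing $z$, but the limiting gap is at most $zV/r$. The term $e^{-zV/r}$ comes from states with $|\mu|$ of order $\sqrt n$. It is related to the tail instability of non-centered samplers found by \citet{PR}.

\section{Discussion}\label{sec:disc}

The bands in Theorems~\ref{thm:ros} and~\ref{thm:fixed} are consistent with the mixing time results of \citet{YR} and \citet{AZ}, whose chains start far from the regions that produce them. They do affect any analysis based on $\rho_*$ or on power sums. In particular, the influence of the prior on $\rho_*$ need not fade as $n$ grows.

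Like Davis and Hobert, we have assumed a balanced design and a known error variance, so the models of \citet{QH} and \citet{JH} are not covered. We have also not treated multiple zeros of $F_\infty$, or the speed at which $\rho_*$ approaches 1 in the cases where it does.

\bigskip
\noindent{\LARGE\bf Appendix}
\appendix

\section{Preliminaries and Proofs of Lemmas~\ref{lem:rate} and~\ref{lem:pert}}

From now on, locations are measured in units of $\sqrt v$ and $A$ in units of $v$. Put
\[
x=\log A,\qquad p=\frac A{1+A},\qquad q=1-p,\qquad\text{so that}\quad\frac{\df p}{\df x}=pq .
\]
Let $d=\bar y-\mu$ for \sS, and $d=0$ otherwise. Let $T=\sum_i(\theta_i-\bar\theta)^2$. For \sB\ and \sS, put $U=\sqrt n\,\bar\beta$ and $\alpha=a+n/2$. For \sR, put $U=0$ and $\alpha=a+(n-1)/2$. Finally, let $Q=c+(T+U^2)/2$, and write $\phi$ for the standard normal density.

The standard normal and inverse gamma full conditionals show that one iteration takes $(A,d)$ to $(A',d')$ as follows:
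\begin{equation}\label{eq:step}
\begin{gathered}
T=(p\sqrt{n\sigma}+\sqrt p\,Z_1)^2+p\chi^2_{n-2},\qquad
U=\begin{cases}\sqrt A\,Z_2&(\sB)\\ \sqrt n\,pd+\sqrt p\,Z_2&(\sS)\end{cases}\\
A'=2Q/\chi^2_{2\alpha},\qquad d'=(1-\kappa)\delta+\kappa U/\sqrt n+\sqrt{\kappa/n}\,Z_3 .
\end{gathered}
\end{equation}
Here the $Z_i$ are standard normal, and all five random inputs are independent. For \sS, under the posterior and given $A$, the pair $(U,d)$ is normal, is independent of $\bth-\bar\theta\mathbf 1$, and has squared correlation $\kappa p$. Its marginals are
\begin{equation}\label{eq:givenA}
U\sim\N\Big(\sqrt n\,pd_p,\frac p{1-\kappa p}\Big),\qquad d\sim\N\Big(d_p,\frac\kappa{n(1-\kappa p)}\Big).
\end{equation}
We will often use the bounds $(1-\kappa)|\delta|\le|d_p|\le|\delta|$ and the function
\begin{equation}\label{eq:m}
m(p,d)=\epsilon+p+p^2(\sigma+d^2),\qquad\text{for which}\quad\frac{m}A-1=\frac\epsilon A+pq\Big(\sigma+d^2-\frac1q\Big).
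\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
The inequality $\lambda_1\le\rho_*$ holds for all reversible chains \citep[see][]{RR,RT}. Indeed, let $\rho>\rho_*$. If $f$ is bounded, has mean zero, and is supported on a set where $C(s)$ is bounded, then $\langle K^mf,f\rangle=O(\rho^m)$. Such $f$ are dense among the mean zero functions, so the spectral theorem gives $\lambda_1\le\rho$.

For the converse, it suffices to show that $\int\pi(X\mid\Theta)^2/\pi(X)\,\df X<\infty$ for every $\Theta$. The law of the chain after one step then has a density in $L^2(\Pi)$. Integrating out the location parameters shows that $\pi(A)$ is at least a constant times $A^{-a-1}(1+A)^{a-\alpha}e^{-c/A}$. Also, $\pi(A\mid\Theta)$ is at most a constant times $A^{-\alpha-1}e^{-c/A}$. For \sR\ and \sS, the laws of $\mu$ given $(A,\Theta)$ and given $A$ are normal, say $\N(m_1,t_1)$ and $\N(m_2,t_2)$, with $t_1\le t_2$. (For \sR, $t_1=A/n$ and $t_2=(1+A)/n$.) The integral over $\mu$ is at most $(t_2/t_1)^{1/2}e^{(m_1-m_2)^2/t_2}$, which is $O(1+1/A)$. The resulting function of $A$ is integrable.
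\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Suppose that $\sup_s\int f_i(s,s')^2\df s'\le C_i^2$ for $i=1,2$. By Cauchy--Schwarz on the product space, the kernel $f_1(s,s')f_2(s',s)$ has operator norm at most $C_1C_2$. For (a), replace the two factors $\sqrt k$ by $\sqrt{k^\circ}$ one at a time, and use $(\sqrt k-\sqrt{k^\circ})^2\le|k-k^\circ|$. In (b), the kernel of the difference is nonnegative and is at most
\[
\big(1\{(s,s')\notin\mathcal T\}+1\{(s',s)\notin\mathcal T\}\big)\sqrt{k(s,s')k(s',s)} .
\]
Each of these two terms has norm at most $\sqrt\eta$.
\end{proof}

\section{Proof of Theorems~\ref{thm:ros} and~\ref{thm:fixed}}\label{app:spec}

Let $H=H[k]$, where $k$ is the transition density in \eqref{eq:step} of $(x,d)$ for \sS, and of $x$ for \sB\ and \sR. The plan is to localize $H$ to a few windows, to replace $k$ on each window by a Gaussian transition density, and to compute the spectra of the resulting operators. We then restore $\mu$ for \sR. We assume $\gamma>0$ until the last step. For \sB\ and \sR, all second coordinates below are to be omitted.

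The bands will be identified by the method of moments, as in \citet{KMS}.

\begin{lemma}\label{lem:mom}
Let $\Phi:[0,\infty)\to(0,1]$ be continuous, strictly decreasing and integrable, and let $N=N_n\to\infty$. Let $\mathcal K_n$ be positive operators with $\norm{\mathcal K_n}\le\Phi(0)$. If $N^{-1}\tr\mathcal K_n^l\to\int_0^\infty\Phi^l$ for all integers $l\ge1$, then $\sup_j|\lambda_j(\mathcal K_n)-\Phi(j/N)|\to0$.
\end{lemma}

\begin{proof}
Consider the measure on $[0,1]$ that puts mass $\lambda/N$ at each eigenvalue $\lambda$ of $\mathcal K_n$. Its moments converge, so it converges weakly. Hence $N^{-1}\#\{j:\lambda_j(\mathcal K_n)>\Phi(t)\}\to t$ for $t\ge0$. It follows that $\lambda_{\lfloor Nt\rfloor}(\mathcal K_n)\to\Phi(t)$ for $t>0$, and the norm bound extends this to $t=0$. The functions are monotone, and the limit is continuous and vanishes at infinity. So the convergence is uniform.
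\end{proof}

\paragraph{Step 1: Localization.}
Write $\chi^2_{n-2}=n+\sqrt{2n}\,W$ and $\chi^2_{2\alpha}=n+\sqrt{2n}\,W'$. By Stirling's formula and Scheff\'e's lemma, $\boldsymbol Z=(Z_1,Z_2,Z_3,W,W')$ converges in total variation to $\N(0,I_5)$. From \eqref{eq:step},
\begin{equation}\label{eq:noise}
A'=\frac{m+n^{-1/2}\ell+n^{-1}\varrho}{1+\sqrt{2/n}\,W'},\qquad
d'=(1-\kappa)\delta+\kappa pd+\sqrt{\kappa/n}\,(\sqrt{\kappa p}\,Z_2+Z_3).
\end{equation}
Here $m=m(p,d)$, $\ell=\sqrt2\,pW+2p^{3/2}(\sqrt\sigma Z_1+dZ_2)$, and $\varrho$ is a combination of $Z_1^2$ and $Z_2^2$ with coefficients in $[0,A]$. Since $m^2\ge p^2+2p^3(\sigma+d^2)$, the linear form $\ell/m$ has norm at most $\sqrt2$.

Fix $C_0>0$, and let $\mathcal T$ consist of the transitions with
\[
|A'-m|\le C_0(m+A)/\sqrt n,\qquad|d'-(1-\kappa)\delta-\kappa pd|\le C_0\sqrt{\kappa/n}.
\]
For large $n$, these inequalities hold from every state when $|\boldsymbol Z|\le C_0/10$. So $\eta$ in Lemma~\ref{lem:pert}(b) can be made arbitrarily small by taking $C_0$ large.

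Suppose that a transition and its reverse both lie in $\mathcal T$, with $A\le A'$. In what follows, implied constants depend on $C_0$ but not on the states. Subtracting the two conditions on $d$ gives
\[
d'=\tilde d+O(\sqrt{\kappa/n}),\qquad\text{where}\quad\tilde d=d\,\frac{1+\kappa p}{1+\kappa p'} .
\]
Since $p'|\tilde d|\ge p|d|$, we have $m(p',\tilde d)\ge m$. Also $|\partial_d\log m|\le1$. Hence $m'=m(p',d')$ satisfies $m\le(1+O(n^{-1/2}))m'$. The two conditions on $A$ give
\[
A'\le(1+O(n^{-1/2}))\,m,\qquad m'\le A+O(n^{-1/2})A' .
\]
Thus all ratios among $A,A',m,m'$ are $1+O(n^{-1/2})$. In particular, $p'-p=O(pq/\sqrt n)$ and $p|d|\le\sqrt m=O(\sqrt A)$. As $q\sqrt A\le1$, we get $|d-\tilde d|\le\kappa|d|(p'-p)=O(\kappa/\sqrt n)$. Therefore $d'-d=O(\sqrt{\kappa/n})$, and both states satisfy
\begin{equation}\label{eq:fix}
\frac\epsilon A+pq\Big(\sigma+d^2-\frac1q\Big)=O(n^{-1/2}),\qquad(1-\kappa p)(d-d_p)=O(\sqrt{\kappa/n}).
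\end{equation}

We now define windows of size $L$, each with its own coordinates.
\begin{itemize}
\item[(W0)] For each zero $p_*$ of $F_\infty$, let $p_n\to p_*$ be the nearby zero of $F$, and let $x_n$ be the corresponding value of $x$. Put $u=\big(\sqrt{n/2}\,(x-x_n),\sqrt{n/\kappa}\,(d-d_{p_n})\big)$. The window is $|u|\le L$.
\item[(W1)] Write $A=e^tc\sqrt{2/(n\gamma)}$. Put $N=\sqrt n/2$, $u=Nt$ and $\zeta=\sqrt{n/\kappa}\,(d-d_p)$. The window is $|t|\le L$, $|\zeta|\le L$.
\item[(W2)] This window is present only if $\vartheta<\infty$. Write $d=\sqrt{2n}\,t$. Put $N=n$, $u=Nt$ and $\zeta=\sqrt{n/2}\,(x-\log d^2)$. The window is $1/L\le|t|\le L$, $|\zeta|\le L$.
\end{itemize}
We claim that, for large $L$ and $n$, these windows contain every state that satisfies \eqref{eq:fix}. By passing to subsequences, it is enough to show that a sequence of such states, along which $p$ converges, stays in a window of bounded size.

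If $p\to p_*\in(0,1)$, then $F(p)=O(n^{-1/2})$. So $p_*$ is a zero of $F_\infty$, and simplicity gives $p-p_n=O(n^{-1/2})$. Since $\partial_pd_p=O(\kappa)$, the states lie in (W0).

If $p\to0$, then $\epsilon/A+(1+o(1))AF_\infty(0)=O(n^{-1/2})$. Both terms are positive, so $A\asymp n^{-1/2}$, and the states lie in (W1).

If $p\to1$, then $d^2\sim A\to\infty$, which can happen only for \sS. Since $1-\kappa p\ge\max\{q,1-\kappa\}$, the second part of \eqref{eq:fix} shows that $1/|d|$ and $(1-\kappa)|d|$ are both $O(n^{-1/2})$. Now $n(1-\kappa)\to\vartheta$, so $\vartheta<\infty$ and $|d|\asymp\sqrt n$. Finally, $m=d^2+O(1)$ gives $\zeta=O(1)$, and the states lie in (W2).

The windows are separated in $x$ by distances bounded away from 0, whereas $x'-x=O(n^{-1/2})$. So Lemma~\ref{lem:pert}(b) applies, and we obtain
\begin{equation}\label{eq:loc}
\lim_{L\to\infty}\limsup_{n\to\infty}\Big\lVert H-\sum_{\text{windows }\mathcal W}1_{\mathcal W}H1_{\mathcal W}\Big\rVert=0 .
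\end{equation}

\paragraph{Step 2: Gaussian limits on the windows.}
We use the delta method in total variation. If maps $\Psi_n$ converge to a surjective affine map $\Psi$, in $C^1$ on compact subsets of $\mathbb R^5$, then $\Psi_n(\boldsymbol Z)$ converges in total variation to the image of $\N(0,I_5)$ under $\Psi$. To see this, append linear coordinates that make $\Psi$ bijective. The extended $\Psi_n$ is injective on any fixed ball for large $n$, so the change of variables formula and Scheff\'e's lemma apply.

In this step $L$ is fixed. The symbol $o(1)$ refers to $C^1$ convergence in $\boldsymbol Z$ on compact sets, uniformly over starting points in the window. On each window $m/A=1+O(n^{-1/2})$, so \eqref{eq:noise} gives
\[
\sqrt n\,(x'-\log m)=\ell/m-\sqrt2\,W'+o(1).
\]

At the center of (W0), we have $\sigma+d^2=1/q$ and $\log m=x_n+O(1/n)$. There $\partial_x\log m=1-p^2+o(1)$ and $\partial_d\log m=2pqd_p+o(1)$. A Taylor expansion gives, with all coefficients at their limits,
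\[
u'=G_\infty u+\begin{pmatrix}qW+\sqrt{2p}\,q(\sqrt\sigma Z_1+d_pZ_2)\\ \sqrt{\kappa p}\,Z_2\end{pmatrix}+\begin{pmatrix}-W'\\Z_3\end{pmatrix}+o(1).
\]
The middle term has limiting covariance matrix $G_\infty$, which is therefore positive semidefinite. The limiting transition law is $\N(G_\infty u,I+G_\infty)$.

On (W1), we have $\ell/m=\sqrt2\,W+o(1)$ and $p'-p=O(1/n)$. By \eqref{eq:m} and \eqref{eq:noise},
\[
u'=u+h(t)+\frac{W-W'}{\sqrt2}+o(1),\qquad\zeta'=Z_3+o(1),
\]
where $h(t)=\frac{\sqrt n}2\{\epsilon/A+AF_\infty(0)\}=\sqrt{2\gamma}\cosh t$.

On (W2), we have $1-\kappa p=(1+o(1))(\vartheta/n+d^{-2})$ and $\ell/m=o(1)$. Moreover, $\log m$ and $\log d'^2$ both equal $\log d^2+O(1/n)$. Hence
\[
u'=u+h(t)+\frac{Z_2+Z_3}{\sqrt2}+o(1),\qquad\zeta'=-W'+o(1),
\]
where now $h(t)=-\vartheta t-1/(2t)$.

By Lemma~\ref{lem:pert}(a), on each window we may replace $k$ by the corresponding Gaussian transition density $k^\circ$, at a cost of $o(1)$ in operator norm.

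\paragraph{Step 3: The model operators.}
For (W0), direct calculation gives
\begin{equation}\label{eq:det}
\det(I-G)=-p^2q^2(1-\kappa p)F'(p),
\end{equation}
so 1 is not an eigenvalue of $G_\infty$. After a rotation, $H[k^\circ]$ is the tensor product of the operators associated with the transitions $\N(g_iu,1+g_i)$. If $g_i<1$, the transition is a stable autoregression, whose eigenvalues are $\mathcal G(g_i)$. If $g_i>1$, the kernel equals $g_i^{-1}$ times the kernel associated with $\N(u/g_i,(1+g_i)/g_i^2)$, so its eigenvalues are again $\mathcal G(g_i)$. Thus $H[k^\circ]$ is compact, with eigenvalues $\mathcal G_{p_*}$. Its compressions to $|u|\le L$ converge to it in norm as $L\to\infty$.

For (W1) and (W2), $H[k^\circ]$ is the tensor product of the projection onto $\sqrt{\phi(\zeta)}$ and the operator with kernel
\[
e^{-h(t)^2/4}\,\phi(u'-u)\,e^{-h(t')^2/4}\cdot e^{(u'-u)(h(t)-h(t'))/2},\qquad t=u/N,\quad t'=u'/N .
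\]
Let $\mathcal K_n$ be the operator on $L^2(\mathbb R)$ obtained by dropping the last factor. Since $h$ is Lipschitz on the window, this changes the kernel there by at most $\phi(u'-u)(e^{C(u'-u)^2/N}-1)$. By Young's inequality, the change is $o(1)$ in norm. The supremum of $e^{-h^2/4}$ outside the window tends to 0 as $L\to\infty$. So does the cost of removing the window, uniformly in $n$.

Combined with \eqref{eq:loc}, this shows that the $\lambda_j(H)$ agree with those of the direct sum of the model operators, up to an error that tends to 0 uniformly in $j$.

The operator $\mathcal K_n$ is positive, with norm at most $\sup e^{-h^2/2}$. With $\xi_1=\xi_{l+1}=0$, dominated convergence gives
\begin{equation}\label{eq:cyc}
\frac{\tr\mathcal K_n^l}N=\int\prod_{i=1}^le^{-h(t+\xi_i/N)^2/2}\phi(\xi_{i+1}-\xi_i)\,\df t\,\df\xi_2\cdots\df\xi_l\to\frac1{\sqrt{2\pi l}}\int e^{-lh(t)^2/2}\,\df t .
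\end{equation}
For (W1), the limit is
\[
\frac1{2\pi}\iint e^{-l(\gamma\cosh^2t+\xi^2/2)}\,\df t\,\df\xi=\int_0^\infty e^{-lE_\gamma(t)}\,\df t .
\]
For (W2), we have $h^2=2\vartheta+(\vartheta t-1/(2t))^2$. The map $t\mapsto t-1/(2\vartheta t)$ preserves Lebesgue measure, so the limit is $e^{-l\vartheta}/(l\vartheta)=\int_0^\infty e^{-l\vartheta(1+t)}\df t$. Lemma~\ref{lem:mom} now gives the two bands in Theorem~\ref{thm:fixed}. Moving every member of a multiset by at most $\eta$ moves its ordered values by at most $\eta$, so these approximations pass to the union.

Clearing denominators in $F_\infty$ gives a polynomial of degree at most three. Also $F_\infty(0)>0$ and $F_\infty(1-)=-\infty$, so there are one or three zeros. The diagonal of $I-G_\infty$ is positive. By \eqref{eq:det}, both $g_i$ are therefore below 1 at any zero with $F_\infty'<0$, and such a zero contributes the value 1 exactly once. This proves the statements about $\rho_*$.

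\paragraph{Step 4: Rosenthal's sampler.}
We expand in Hermite polynomials, in the spirit of \citet{DKS}. Under the posterior, $\tau=\sqrt n(\bar\theta-\bar y)$ is standard normal and independent of $(A,\bth-\bar\theta\mathbf 1)$. Moreover,
\[
\xi=\sqrt{nq}\,(\mu-\bar y)=\sqrt q\,\tau+\sqrt p\,Z,
\]
where $Z$ is standard normal and independent of $(A,\bth)$. So $\xi$ is standard normal and independent of $A$. The orthonormal Hermite polynomials $\mathrm{He}_i$ satisfy
\[
\E[f(A)\,\mathrm{He}_i(\xi)\mid\bth]=\E[q^{i/2}f(A)\mid T]\;\mathrm{He}_i(\tau).
\]
It follows that the operator of the $(\mu,A)$-chain is unitarily equivalent to
\begin{equation}\label{eq:herm}
\bigoplus_{i\ge0}q^{i/2}Hq^{i/2}.
\end{equation}
Multiplication by $q^{i/2}$ is a contraction that commutes with each $1_{\mathcal W}$. So the approximations above hold uniformly in $i$.

The only zero of $F_\infty$ has $q_*=V/S^2<1$, and $\sup_i|q^{i/2}-q_*^{i/2}|\to0$ uniformly on (W0). This window therefore contributes the values $q_*^i(1-p_*^2)^j$, where $1-p_*^2=2q_*-q_*^2$.

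On (W1), $\sup_i|q^{i/2}-e^{-iA/2}|\to0$ uniformly, because $\log(1+A)/A\to1$. The model operator is thus $\tilde{\mathcal K}_n=\bigoplus_ie^{-iA/2}\mathcal K_ne^{-iA/2}$, whose norm is at most $e^{-\gamma}$. Summing over $i$ inserts the factor $(1-e^{-(A_1+\dots+A_l)})^{-1}$ into the first integral in \eqref{eq:cyc}, where $A_j$ is the value of $A$ at $t+\xi_j/N$. This factor is at most $1+1/A_1$, and it is asymptotic to $1/(lA_1)$. Hence
\[
\frac{\tr\tilde{\mathcal K}_n^l}n\to\frac{\sqrt\gamma}{4cl\sqrt{\pi l}}\int e^{-t-l\gamma\cosh^2t}\,\df t=\frac{e^{-l\gamma}}{4cl^2}=\int_0^\infty e^{-l(\gamma+\sqrt{8ct})}\,\df t .
\]
To evaluate the first integral, replace $e^{-t}$ by $\cosh t$ and change variables to $\sinh t$. Lemma~\ref{lem:mom} with $N=n$ gives the second multiset in Theorem~\ref{thm:ros}.

\paragraph{Step 5: The case $F_\infty(0)\le0$.}
Use (W1) with $A=e^t/\sqrt n$. The approximation of $1_{\mathcal W}H1_{\mathcal W}$ in Steps 2 and 3 is unchanged, except that $h(t)=ce^{-t}+F_\infty(0)e^t/2$. Now $\inf|h|=0$. Fix $t_0$ and $L>|t_0|$. Take the indicators of two adjacent $u$-intervals of length $n^{1/4}$ at $Nt_0$, and multiply each by $\sqrt{\phi(\zeta)}\,1\{|\zeta|\le L\}$. Testing $H$ on their span gives $\liminf\lambda_1(H)\ge e^{-h(t_0)^2/2}\int_{-L}^L\phi$. Hence $\lambda_1(H)\to1$. For \sR, note that $H$ is the summand $i=0$ in \eqref{eq:herm}. \qed

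\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

We first prove a weighted Poincar\'e inequality, with asymptotically sharp constant, for the posterior law of $x$. This yields the upper bounds. Explicit test functions give the matching lower bounds, and a separate argument gives necessity. The tails are handled by a Hardy inequality \citep[cf.][]{Mu}, and the variance decomposition is of the two-scale type used by \citet{GOVW}. In Steps 1--4 we assume that $M\to\infty$ and $\kappa\to0$.

\paragraph{Step 1: The posterior of $x$.}
The joint posterior density of $(x,\mu,\bbe)$ depends on $x$ only through the factor $e^{-\alpha x-Q/A}$. Put $\mathcal M=\epsilon/p^2+\sigma+d_p^2$ and $\mathcal R=q\mathcal M$. By \eqref{eq:step}--\eqref{eq:m}, uniformly in $x$,
\[
(\log\pi)'(x)=\E[Q/A\mid A]-\alpha=\tfrac12np\,(\mathcal R-1)+O(1).
\]
We also have
\begin{equation}\label{eq:R}
\mathcal M\ge\max\{\epsilon/p^2,(1-\kappa)^2M\},\qquad-p-2q\le(\log\mathcal R)'\le-p(1-2\kappa).
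\end{equation}
So $\mathcal R$ decreases from $\infty$ to 0. It equals 1 at a unique point $x_*$, and there $q\sim1/M$. Let $u=\sqrt{n/2}\,(x-x_*)$, and let $\psi$ be the derivative of the log density of $u$. Then
\[
\psi=\sqrt{n/2}\;p\,(\mathcal R-1)+o(1),
\]
and $\psi(u)\to-u$ locally uniformly.

Put $\Sigma=\sigma+\delta^2$ and $J(x)=q^2(1+2p\Sigma)$. Then $J(x_*)\sim g$, $|(\log J)'|\le2$, and $J$ decreases on $[x_*,\infty)$. Take $\tilde g=M^{-1/2}$ for part (a), and $\tilde g=J(x_*)$ for part (b). In both cases $J(x_*)\le\tilde g\le1$ for large $n$. Define the weight $\omega=\min\{1,\tilde g/J\}^{1/2}$. It equals 1 for $u\ge0$, and $|\df\omega/\df u|\le\sqrt{2/n}$. We claim that, for each $L>0$,
\begin{equation}\label{eq:hardy}
-\operatorname{sign}(u)\,\omega\psi\ge L/2-o(1)\qquad\text{uniformly on }|u|\ge L .
\end{equation}

For $u\ge L$, this follows from the monotonicity of $\mathcal R$. For $u\le-L$, write
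\[
\omega\psi=\sqrt{n/2}\,(1-1/\mathcal R)\,\omega p\mathcal R+o(1),\qquad
(\omega p\mathcal R)^2=\min\Big\{p^2\mathcal R^2,\ \frac{p^2\mathcal M^2\tilde g}{1+2p\Sigma}\Big\}.
\]
If $p\ge1/2$, the minimum is at least $1/4-o(1)$, while $\sqrt{n/2}\,(1-1/\mathcal R)\ge L-o(1)$. If $p<1/2$, then $\mathcal R\ge\mathcal M/2\to\infty$. By \eqref{eq:R}, $n(\omega p\mathcal R)^2$ is then at least a constant multiple of
\[
\min\Big\{\tilde g\,cM,\ \frac{\tilde g\sqrt{cn}\,M^{3/2}}{1+\Sigma}\Big\}.
\]
In part (a), this diverges because $c\ge b/V$. In part (b), we have $gcM\ge\min\{n/2,2c\}\to\infty$, and the second term is at least $(1-o(1))\sqrt{cn/M}\to\infty$. This proves \eqref{eq:hardy}.

Since $\omega\le1$, the densities of $u$ have uniformly exponential tails. They therefore converge to $\phi$, locally uniformly and in $L^1$. Moreover, $\E(A/A_*)^2\to1$, where $A_*=e^{x_*}$.

\paragraph{Step 2: A Poincar\'e inequality.}
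We show that, uniformly over bounded $C^1$ functions $h$,
\begin{equation}\label{eq:poinc}
\Var h\le(1+o(1))\,\E\big[\omega^2(\df h/\df u)^2\big].
\end{equation}
Let $h_0$ be $h$ evaluated at $u$ truncated to $[-L,L]$, and let $h_1=h-h_0$. The law of the truncated variable has a density, relative to that of a standard normal truncated in the same way, which tends to 1 uniformly. Also $\omega\to1$ on $[-L,L]$. So the Gaussian Poincar\'e inequality bounds $\Var h_0$ by the right side of \eqref{eq:poinc}.

By \eqref{eq:hardy}, $-\operatorname{sign}(u)\,\df(\omega\pi)/\df u\ge(L/3)\pi$ on $|u|\ge L$ for large $n$. Multiply by $h_1^2$ and integrate by parts. The boundary terms at infinity have the favorable sign, so
\[
(L/3)\E h_1^2\le2\E|h_1\,\omega\,\df h/\df u| .
\]
Thus $\E h_1^2\le(6/L)^2\E[\omega^2(\df h/\df u)^2]$. Since $L$ is arbitrary, \eqref{eq:poinc} follows.

\paragraph{Step 3: Upper bounds.}
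Let $f(\Theta)$ be bounded, and put $h=\E[f\mid A]$. Then $\df h/\df u=\sqrt{2/n}\,\Cov(f,Q/A\mid A)$. Define
\[
I_1=\frac2n\Var\Big(\frac T{2A}\Bigm|A\Big)\le q^2(1+2p\sigma),\qquad I_2=\frac2n\Var\Big(\frac{U^2}{2A}\Bigm|A\Big).
\]
For \sB, $I_2=1/n$. Cauchy--Schwarz, \eqref{eq:poinc} and \eqref{eq:var} give $\lambda_1\le(1+o(1))(\tilde g+1/n)$.

For \sS, \eqref{eq:givenA} gives $I_2\le(1+o(1))q^2(1/n+2p\delta^2)$. Let $\nu_1^2$ and $\nu_2^2$ be the variances, given $A$, of $\E[f\mid A,T]$ and $\E[f\mid A,U]$. Since $T$ and $U$ are independent given $A$,
\[
\nu_1^2+\nu_2^2\le\Var(f\mid A),\qquad|\df h/\df u|\le\nu_1\sqrt{I_1}+\nu_2\sqrt{I_2}.
\]
Given $A$, the variable $d$ depends on $\bbe$ only through $U$. The maximal correlation of a normal pair is its absolute correlation, so $\Var(\E[f\mid A,d]\mid A)\le\kappa\nu_2^2$. With $t_i=\omega\sqrt{I_i}$, we obtain
\[
\Var\E[f\mid A,d]\le(1+o(1))\,\E\big[(t_1\nu_1+t_2\nu_2)^2+\kappa\nu_2^2\big].
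\]
The quadratic form in $(\nu_1,\nu_2)$ has the same eigenvalues as the Gram matrix
\[
\begin{pmatrix}t_1^2+t_2^2&\sqrt\kappa\,t_2\\ \sqrt\kappa\,t_2&\kappa\end{pmatrix}.
\]
Uniformly in $x$,
\[
t_1^2+t_2^2\le(1+o(1))\tilde g,\qquad t_2^2\le(1+o(1))\,\tilde g\Big(\frac1n+\frac{2\delta^2}{1+2\Sigma}\Big).
\]
The largest eigenvalue increases with the entries. The term $1/n$ changes it by $O(\sqrt{\kappa\tilde g/n})=o(\tilde g+\kappa)$. This proves sufficiency in (a) and the upper bounds in (b).

\paragraph{Step 4: Lower bounds.}
By symmetry, assume $\delta\ge0$. For a unit vector $(\nu_1,\nu_2)$ with nonnegative entries, take
\[
f=\frac{\nu_1T}{\sqrt{2n(1+2\sigma)}}+\nu_2\tilde U,
\]
where $\tilde U=U^2/(\sqrt2A_*)$ for \sB\ and $\tilde U=U$ for \sS. Then $\E\Var(f\mid X)\le1+o(1)$. Uniformly for bounded $u$, the function $h=\E[f\mid A]$ satisfies
\[
\df h/\df u=(1+o(1))(t_1^*\nu_1+t_2^*\nu_2).
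\]
Here $t_1^*=\sqrt{1+2\sigma}/M$, while $t_2^*=n^{-1/2}$ for \sB\ and $t_2^*=\sqrt2\,\delta/M$ for \sS. Now $\Var h=\frac12\E(h(u)-h(u'))^2$ for an independent copy $u'$ of $u$, and $u$ is asymptotically standard normal. Hence $\Var h\ge(1-o(1))(t_1^*\nu_1+t_2^*\nu_2)^2$. For \sS, in addition,
\[
\E\Var(\E[f\mid A,d]\mid A)=\nu_2^2\,\E\frac{\kappa p^2}{1-\kappa p}=(1+o(1))\kappa\nu_2^2 .
\]
So \eqref{eq:var} gives $\lambda_1/(1-\lambda_1)\ge(1-o(1))\{(t_1^*\nu_1+t_2^*\nu_2)^2+\kappa\nu_2^2\}$. Maximizing over $(\nu_1,\nu_2)$ completes the proof of (b).

\paragraph{Step 5: Necessity.}
Assume only that $\lambda_1\to0$. Under the posterior, $Q/A$ is $\mathrm{Gamma}(\alpha,1)$ and independent of $\Theta$. Apply \eqref{eq:var} to $\log A$, with the blocks exchanged. This gives
\[
\Var\log Q\le\frac{\lambda_1}{1-\lambda_1}\Var\log(Q/A)=o(1/n).
\]
Hence there are numbers $\eta_n=o(n^{-1/2})$ such that, with probability tending to 1, $|\log Q-\E\log Q|\le\eta_n$ and $Q/A\le n$. Given $A$, this event confines $Q/A$ to an interval of length at most $2n\eta_n=o(\sqrt n)$. On the other hand, given $A$, the variable $Q/A$ is $q\chi^2_{n-2}/2$ plus an independent variable. Its density is therefore $O(1/(q\sqrt n))$. It follows that $q\to0$ in probability, and so $\E A\to\infty$.

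Now $\E A<\infty$ for $n\ge3$, and $\Var(U\mid A)\le A$. Therefore
\[
(2\alpha-2)\E A=2\E Q\le n(M+1)+\E A ,
\]
which forces $M\to\infty$. For \sS, the test function $f=U$ gives $\lambda_1/(1-\lambda_1)\ge\kappa\E p^2$, so $\kappa\to0$. \qed

\section{Proof of Proposition~\ref{prop:sl} and Theorem~\ref{thm:trace}}\label{app:trace}

We write the trace as an integral over $x$ and bound the integrand everywhere. We then evaluate it precisely for small $A$ and near the posterior mode. Below, $C,c_0,c_1,c_2$ are positive constants that do not depend on $n$ or $x$.

\paragraph{Step 1: A formula for the trace.}
Let $f_\alpha(s)=s^\alpha e^{-s}/\Gamma(\alpha)$ and $Y=Q/A$. The density of $x$ given $\Theta$ is $f_\alpha(Y)$. For \sS, a normal convolution shows that $\int\pi(U\mid A,d)\pi(d\mid U)\,\df d$ is $(1-\kappa p)^{-1}$ times the density at $U$ of
\[
\N\Big(\sqrt n\,pd_p,\ \frac{p(1+\kappa p)}{(1-\kappa p)^2}\Big).
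\]
For \sS, give $U$ this law, independently of $T$. Otherwise use \eqref{eq:step}. Put $D(x)=\E f_\alpha(Y)$, with $A$ held fixed. By \eqref{eq:var} and \eqref{eq:herm},
\[
\tr K=\int\frac{D(x)}p\,\df x\quad(\sR),\qquad\tr K=\int\frac{D(x)}{1-\kappa p}\,\df x\quad(\sB,\sS).
\]
For \sB, $D(x)\to\E f_\alpha(Z_2^2/2)>0$ as $x\to\infty$, so the trace is infinite. From now on we consider \sR, and \sS\ with $\kappa\le1/4$.

\paragraph{Step 2: A global bound.}
We can write $Y=c/A+\frac12\sum_{i=1}^n(b_i+\varsigma_iZ_i)^2$ with iid standard normal $Z_i$. Here $\varsigma_i^2=q$ for $i<n$, $\varsigma_n^2\le\min\{1,3q\}$, and $\sum b_i^2=npq(\sigma+d_p^2)$. Put $\Lambda_0=m(p,d_p)/A\ge q$. Then $\Lambda=\E Y/\alpha$ equals $(1+O(1/n))\Lambda_0$, uniformly in $x$. For $\tau<1$,
\begin{equation}\label{eq:tilt}
D=(1-\tau)^{-\alpha}\,\E\big[e^{-\tau Y}f_\alpha((1-\tau)Y)\big],
\end{equation}
and $f_\alpha\le\sqrt\alpha$ by Stirling's formula.

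Suppose that $\bar\varsigma\ge\max_i\varsigma_i^2$ and $1+\tau\bar\varsigma>0$. The normal moment generating function and the inequality $\log(1+s)\ge s/(1+s)$ give
\[
\log\E e^{-\tau Y}\le-\frac{\tau\alpha\Lambda}{1+\tau\bar\varsigma}.
\]
First take $\bar\varsigma=1$ and $\tau=(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$, and use $-\log(1-\tau)\le\tau/(1-\tau)$. This gives $D\le\sqrt\alpha\,e^{-\alpha(\sqrt\Lambda-1)^2/2}$. Next take $\bar\varsigma=4\Lambda$ and $\tau=-1/(8\Lambda)$. This gives $D\le\sqrt\alpha\,(11\Lambda)^\alpha$. Together, the two bounds imply
\begin{equation}\label{eq:D}
D\le C\sqrt n\,\exp\big[-c_0n\min\{\log^2\Lambda_0,|\log\Lambda_0|\}\big].
\end{equation}

\paragraph{Step 3: Small $A$.}
Let $\gamma_n=c(\epsilon+F(0))$. Then $\gamma_n\to\gamma$ for \sR, and $\gamma_n\sim cM\to\infty$ for \sS. In both cases $1+\sigma+\delta^2=O(\gamma_n/c)$. Write $A=e^tc\sqrt{2/(n\gamma_n)}$, so that
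\[
\epsilon/A+A\gamma_n/c=\sqrt{8\gamma_n/n}\,\cosh t .
\]
Let $A_0$ be a small constant for \sR, and let $A_0=3$ for \sS. On $A\le A_0$ we have $\Lambda_0-1\ge c_1\sqrt{\gamma_n/n}\cosh t$. For \sR, this follows from \eqref{eq:m}. For \sS, it follows from $\Lambda_0-1=p(\mathcal R-1)$ and \eqref{eq:R}.

Put $\bar\gamma=\min\{\gamma_n,\log^2n\}$. We insert the last bound into \eqref{eq:D}, separating cases according to whether $c_1\sqrt{\bar\gamma/n}\cosh t$ exceeds 1. When it does, $\log\Lambda_0\ge\max\{\log2,|t|-\log n\}$. We obtain
\begin{equation}\label{eq:dom}
D\le C\sqrt n\,\exp\big[-c_2\min\{\bar\gamma\cosh^2t,\ \sqrt n\,(1+|t|)\}\big]\qquad(A\le A_0).
\end{equation}

Now suppose that $\gamma_n\le\log^2n$ and that $t$ is bounded. In \eqref{eq:tilt}, choose
\[
\tau=(\Lambda_0-1)/2=(1+O(A))\sqrt{2\gamma_n/n}\,\cosh t .
\]
Then $\tau=O(n^{-1/2}\log n)$, $A=O(\tau)$ and $\sum b_i^2=O(n\tau)$. Consequently,
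\[
\E Y=\tfrac n2(1+2\tau)+O(1),\qquad\Var Y=\tfrac n2(1+O(\tau)),
\]
and the cumulant generating function of $Y$ has third derivative $O(n)$ on $[-\frac12,\frac12]$. Taylor expansion now gives two facts. First,
\[
(1-\tau)^{-\alpha}\E e^{-\tau Y}=e^{-n\tau^2/2+o(1)}=e^{-\gamma_n\cosh^2t+o(1)} .
\]
Second, under the law tilted by $e^{-\tau Y}$, the variable $((1-\tau)Y-\alpha)/\sqrt\alpha$ is asymptotically standard normal. The functions $\alpha^{-1/2}f_\alpha(\alpha+\sqrt\alpha\,s)$ are bounded and converge locally uniformly to $\phi(s)$, and $\int\phi^2=1/(2\sqrt\pi)$. So \eqref{eq:tilt} yields, uniformly for bounded $t$,
\begin{equation}\label{eq:local}
D\sim\sqrt{\frac n{8\pi}}\;e^{-\gamma_n\cosh^2t}.
\end{equation}

\paragraph{Step 4: Proof of Proposition~\ref{prop:sl}.}
Since $\Lambda_0\le C/A$, \eqref{eq:D} shows that the region $A>A_0$ contributes $O(\sqrt n)$ to the trace. On $A\le A_0$ we use $1/p=1+1/A$, together with \eqref{eq:dom}, \eqref{eq:local} and dominated convergence. This gives
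\[
\frac{s_1}n\to\frac{\sqrt\gamma}{4c\sqrt\pi}\int e^{-t-\gamma\cosh^2t}\,\df t=\frac{e^{-\gamma}}{4c}.
\]
By Theorem~\ref{thm:ros}, $\lambda_{\lfloor nt\rfloor}\to e^{-\gamma-\sqrt{8ct}}$ for each $t>0$. We have just shown that the integrals over $t$ converge as well, so the convergence holds in $L^1$ by Scheff\'e's lemma. All of these functions are bounded by 1. Therefore $s_l/n=\int_0^\infty\lambda_{\lfloor nt\rfloor}^l\,\df t\to e^{-l\gamma}/(4cl^2)$. \qed

\paragraph{Step 5: Proof of Theorem~\ref{thm:trace}.}
The factor $(1-\kappa p)^{-1}$ tends to 1 uniformly. Consider first the region $A\le3$. If $\gamma_n>\log^2n$, it contributes $o(1)$ by \eqref{eq:dom}, and $\sqrt{n/\gamma_n}\,e^{-\gamma_n}$ is also $o(1)$. Otherwise, fix $L$ with $c_2\cosh^2L\ge3$. By \eqref{eq:dom}, the part with $|t|>L$ contributes $O(\sqrt n\,e^{-2\gamma_n})+o(1)$. By \eqref{eq:local} and Laplace's method, the part with $|t|\le L$ contributes $(1+o(1))\sqrt{n/(8\gamma_n)}\,e^{-\gamma_n}$.

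On $A>3$ we have
\[
-1\le(\log\Lambda_0)'\le-1+\frac{2q}{1-\kappa}\le-\frac13,
\]
and $\Lambda_0(x_*)=1$, with $x_*$ as in Appendix~\ref{app:zero}. Put $x=x_*+\sqrt{2/n}\,u$. For fixed $u$, we have $\E Y=\alpha-\sqrt\alpha\,u+o(\sqrt n)$ and $\Var Y\le6q\E Y=o(n)$. Hence $D/\sqrt\alpha\to\phi(u)$. The bound \eqref{eq:D} supplies an integrable majorant, so this region contributes $1+o(1)$. Subtracting $\lambda_0=1$ completes the proof. \qed

\end{document}
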